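# Horizon-Free Off-Policy Evaluation from Corrupted Episodes in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation in an episodic tabular Markov decision process when an adversary rewrites an $\varepsilon$ fraction of the $n$ logged episodes. On clean data the per-step transition tables are sufficient, and the Tabular-MIS estimator built from them is asymptotically efficient (Yin and Wang, 2020). The tables forget which transitions came from the same episode. We show that, under corruption, this information stops the relative error from growing with the horizon $H$. Let $d_m$ be the smallest visitation probability under the logging policy, and let $\tau$ be the largest marginalized importance weight. For long horizons and polynomially large $n$, the minimax error is of order
$$H\min\Big\{1,\ \sqrt{\tau/n}+\tau^{3/4}d_m^{-1/4}\varepsilon+\tau\varepsilon^2/d_m\Big\},$$
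with no logarithmic factors. The best estimator that reads only the tables has large-sample error of order $H\min\{1,\tau H\varepsilon\}$. For i.i.d. contamination, we also give a polynomial-time estimator that attains the optimal rate at $\tau=1/d_m$ from $\mathrm{polylog}/d_m$ episodes, provided $\varepsilon\le d_m/\mathrm{polylog}$.

## 1 Introduction

*Off-policy evaluation* (OPE) estimates the value of a target policy from records produced by another policy. In applications, one record usually belongs to one patient, customer or device. A fake account or a faulty sensor therefore spoils a whole episode, and with it one observation at every time step.

**Problem setup.** A Markov decision process (MDP) $M$ has $S$ states, $A$ actions, horizon $H$ and time-dependent dynamics. An episode is a sequence $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$. The target is $v^\pi=\mathbb E_\pi[\sum_t r_t]$ for a known Markov policy $\pi$. An unknown Markov logging policy $\mu$ generates $n$ independent episodes. An adversary inspects them and replaces at most $\varepsilon n$ of them by arbitrary episodes.

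**Existing methods.** For $\varepsilon=0$, marginalized importance sampling (MIS) avoids exponential dependence on $H$ (Xie et al., 2019). Yin and Wang (2020) proved that its tabular version, TMIS, attains the Cramér–Rao bound of Jiang and Li (2016). Its error is $O(H\sqrt{\tau/n})$, and $d_m$ enters only at lower order. To obtain high-probability bounds they also introduced Split-TMIS, which averages TMIS over disjoint folds of episodes.

**Our goal.** TMIS depends only on the *tables*, meaning the multisets of tuples $(s_t,a_t,r_t,s_{t+1})$, one for each $t$. Split-TMIS also depends on how these tuples are linked into episodes. In the clean model the links carry no information, so splitting appears to be only a proof device. Under corruption the two estimators behave very differently. A false episode can bias all $H$ steps of TMIS, but it can spoil only one fold of Split-TMIS. We ask what the links are worth when they are used optimally.

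### 1.1 Summary of results

For long horizons we determine both rows of the following table up to universal constants. Errors are capped at $H$.

| Information used | Error due to corruption | Largest tolerable $\varepsilon$ |
|---|---|---|
| Tables only (Theorem 3.2) | $H^2\tau\varepsilon$ | $1/(\tau H)$ |
| Whole episodes (Theorem 3.1) | $H\big(\tau^{3/4}d_m^{-1/4}\varepsilon+\tau\varepsilon^2/d_m\big)$ | $\sqrt{d_m/\tau}$ |

The factor $H$ in the second row is just the range of the return. In this sense the rate is horizon-free. Theorem 3.7 gives a polynomial-time estimator, Budgeted TMIS, which attains it when $\tau=1/d_m$ and the contamination is i.i.d.

**Key proof ingredients.** The upper bound rests on a simulation lemma with no factor of $H$. It bounds the distance between two models under $\pi$ by their distance under $\mu$. We prove it by grouping state-action pairs according to how far apart their futures are in the two models, and then comparing the probabilities that $\pi$ and $\mu$ reach each group. The lower bound uses a barrier that $\mu$ crosses by a random walk and $\pi$ crosses directly.

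### 1.2 Other related work

**Corruption in offline reinforcement learning.** The closest work is Zhang et al. (2022), who study policy learning in $d$-dimensional linear MDPs from corrupted independent tuples. With covariance eigenvalues at least $\xi$, they obtain asymptotic suboptimality $O(H^3\varepsilon/\xi)$, and they prove a lower bound $\Omega(Hd\varepsilon)$. Later work treats Byzantine data sources (Chen et al., 2023), corruption during data collection (Ye et al., 2024) and sparse models (Tran et al., 2026). These results do not give a horizon-free rate for replaced episodes.

**Changing the policy.** The simulation lemma of Kearns and Singh (2002), combined with bounded weights, loses a factor $\tau H$ in total variation. Jia et al. (2025) transfer second moments of additive functionals from $\mu$ to $\pi$ at a cost $O(\tau H^3)$. For product measures, Kontorovich (2025) bounds total variation from below by coordinatewise distances.

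**Robust statistics.** We use the standard links between contamination, minimum distance estimation and bounded influence functions (Hampel, 1974; Yatracos, 1985; Donoho and Liu, 1988). Structure within a record is known to help with untrusted batches (Qiao and Valiant, 2018) and with Bayesian networks (Cheng et al., 2018). Those papers learn the law that generated the data. Our target belongs to a different law, which may be nearly singular with respect to it.

## 2 Method

### 2.1 Problem description

We call $c_t=(t,s_t,a_t)$ a *cell* and $y_t=(r_t,s_{t+1})$ its *outcome*. We add a root cell $c_0$ with outcome $y_0=s_1$ and no reward. An MDP is then a family of outcome laws $P_c$. Write $\mathbb P^\mu_M$ for the law of an episode under $\mu$, and $d^\mu(c)$ for the probability of visiting $c$. The same notation is used for $\pi$.

**Assumption 2.1 (Bounded rewards).** All rewards, including corrupted ones, lie in $[0,1]$.

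**Assumption 2.2 (Exploration).** Every cell has $d^\mu(c)\ge d_m$.

**Assumption 2.3 (Bounded weights).** Every cell has $d^\pi(c)\le\tau d^\mu(c)$.

These are the state-action forms of the assumptions of Yin and Wang (2020). In their notation one may take $\tau=\tau_s\tau_a$. Assumption 2.2 implies $SA\le1/d_m$. It also implies Assumption 2.3 with $\tau=1/d_m$ for every $\pi$. We therefore take $1\le\tau\le1/d_m$ throughout, and set
$$\kappa=\tau^{3/4}d_m^{-1/4}\in[\tau,1/d_m].$$

The *minimax error* $\mathcal R_n$ is the infimum of those $r$ with the following property. For every $(S,A,\pi)$, some estimator satisfies $|\widehat v-v^\pi|\le r$ with probability at least $0.9$, for all $(M,\mu)$ obeying the assumptions and all adversaries. Estimators know $(H,\tau,d_m,\varepsilon)$. Both estimators and adversaries may be randomized.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

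### 2.2 Tabular-MIS estimators

**TMIS and Split-TMIS.** TMIS replaces each $P_c$ by the empirical law of the outcomes seen at $c$, or by zero if $c$ is unvisited. It returns the value of $\pi$ in this model. Whenever a kernel has mass less than one, the missing mass earns no further reward. Split-TMIS averages TMIS over folds.

**Partial models.** A *partial model* $\Theta$ assigns to each cell a measure $\Theta_c$ on outcomes, with mass $1-\lambda(c)\in[0,1]$. Define
$$F(\Theta)=\frac1H\times\big(\text{value of }\pi\text{ under the kernels }\Theta_c+\lambda(c)P_c\big).$$
Thus $F(0)=v^\pi/H$. The Split-TMIS estimate $\widehat F(\Theta)$ replaces $P$ by the empirical kernel of a fold and averages over folds.

## 3 Main Results

**Theorem 3.1.** *Let $12\le\tau\le1/d_m$ and $0\le\varepsilon\le1$, and put*
$$\omega=\min\Big\{1,\ \sqrt{\frac\tau n}+\frac{\tau^{3/4}}{d_m^{1/4}}\,\varepsilon+\frac{\tau\varepsilon^2}{d_m}\Big\}.$$

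*(a) There is a universal $C_0$ such that $\mathcal R_n\lesssim H\omega$ for every $H$ and every $n\ge(H/d_m)^{C_0}$.*

*(b) If $H\ge4/(\tau d_m)$, then $\mathcal R_n\gtrsim H\omega$ for every $n$, even when $\mu$ is known.*

**Theorem 3.2.** *Let $12\le\tau\le1/d_m$, $H\ge2$ and $0<\varepsilon\le1$. For all sufficiently large $n$, the minimax error among estimators that see only the tables is of order $H\min\{1,\tau H\varepsilon\}$. TMIS attains this order.*

All proofs are in the appendix.

**Remark 3.3 (The role of $d_m$).** On clean data, $d_m$ affects only how soon the asymptotic rate is reached. Under corruption it enters the leading term, even when $\tau$ is a constant.

**Remark 3.4 (Breakdown).** When $\tau d_m$ is small, the tolerable level $\sqrt{d_m/\tau}$ is much larger than $d_m$. The adversary may thus have the budget to rewrite every visit to a rare cell, and the value can still be estimated at any horizon.

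### 3.1 Building blocks of the analysis

**Comparison of hitting probabilities.** Assumption 2.3 compares expected numbers of visits. The probability of at least one visit is harder to compare, because logged episodes may return to a set many times. The next lemma limits this effect.

**Lemma 3.5.** *Under Assumptions 2.2 and 2.3, every set $B$ of cells satisfies*
$$\mathbb P^\pi_M(\text{hit }B)\le\frac{36\,\tau}{d_m}\,\mathbb P^\mu_M(\text{hit }B)^2 .$$

**A horizon-free simulation lemma.** We allow the logging law to be perturbed in two ways. An $L^1$ part represents corruption, and an $L^2$ part represents sampling noise.

**Theorem 3.6.** *Let $(M,\mu,\pi)$ satisfy Assumptions 2.2 and 2.3. Let $M'$ be any MDP and $\mu'$ any Markov policy on the same spaces. Suppose*
$$\mathbb P^{\mu'}_{M'}-\mathbb P^\mu_M=\nu+g\,\mathbb P^\mu_M,\qquad\|\nu\|_1\le\varepsilon,\qquad\mathbb E^\mu_M\,g^2\le a^2 .$$
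*Then*
$$\mathrm{TV}(\mathbb P^\pi_M,\mathbb P^\pi_{M'})\lesssim\sqrt\tau\,a+\kappa\varepsilon+\frac{\tau(\varepsilon+a^2)^2}{d_m}.$$

Taking $g=0$ and $\tau=1/d_m$ gives
$$\sup_\pi\mathrm{TV}(\mathbb P^\pi_M,\mathbb P^\pi_{M'})\lesssim\frac1{d_m}\mathrm{TV}(\mathbb P^\mu_M,\mathbb P^{\mu'}_{M'}).\tag{1}$$
This holds although the likelihood ratio between $\pi$ and $\mu$ can be exponential in $H$.

### 3.2 A polynomial-time estimator by data splitting

The estimator behind Theorem 3.1(a) searches a net of models. For $\tau=1/d_m$ there is an efficient alternative that needs far fewer episodes.

Let $L=\lceil\log(3nHSA)\rceil$. With folds of $m_0=\lceil2L/d_m\rceil$ episodes, corruption moves Split-TMIS by $O(HL\varepsilon/d_m)$, because each fold's estimate lies in $[0,H]$. To remove the factor $L$, we build a model one episode at a time and use Split-TMIS only to monitor each episode's influence. Set
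$$\eta=\frac{d_m}{2L},\qquad m=\Big\lceil\frac{8L}\eta\Big\rceil,\qquad\rho=\frac1{L^2}.$$

> **Algorithm 1: Budgeted TMIS**
>
> 1. Let $\widehat d(c)$ be the larger of $d_m/2$ and the frequency of $c$ in the first quarter of the data. Put $\alpha_c=\eta/\widehat d(c)$.
> 2. Build $\widehat F$ from the second quarter, using folds of size $m_0$.
> 3. For every window of $m$ consecutive episodes in the remaining half, perform a *run*. Start from $\Theta=0$ and $\lambda\equiv1$, and treat each episode of the window in turn:
>    - Set $\Theta^0=\Theta$, $\bar\lambda=\max_c\lambda(c)$ and $b=8\eta\sqrt{\bar\lambda}/d_m$.
>    - For $t=0,\dots,H$, *absorb* step $t$: add $\alpha_{c_t}\lambda(c_t)\delta_{y_t}$ to $\Theta_{c_t}$, then multiply $\lambda(c_t)$ by $1-\alpha_{c_t}$.
>    - As soon as $|\widehat F(\Theta)-\widehat F(\Theta^0)|>b+2\rho$, *cut* the episode by ignoring its later steps.
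> 4. Output the average over runs of the value of $\pi$ under the final kernels $\Theta$.

**Theorem 3.7.** *Let Assumptions 2.1 and 2.2 hold. Suppose the episodes are i.i.d. from any law $\mathbb Q$ with $\mathrm{TV}(\mathbb Q,\mathbb P^\mu_M)\le\varepsilon\le d_m/(16L^3)$. There is a universal $C$ such that, if $n\ge CL^8/d_m$, then with probability at least $0.9$ Algorithm 1 satisfies*
$$|\widehat v-v^\pi|\lesssim H\Big(\frac1{\sqrt{nd_m}}+\frac\varepsilon{d_m}\Big).$$
*For $H\ge4$ and $d_m\le1/12$, this rate is minimax optimal in this contamination model.*

### 3.3 Some interpretations

**Comparison with bandits.** After division by $H$, Theorem 3.7 gives the rate for estimating the mean of a single bandit arm that is pulled with probability $d_m$. Corrupting an episode of any length does no more damage, up to a constant, than corrupting one bandit round.

**What must be known.** Algorithm 1 uses $\pi$ and $d_m$, but neither $\mu$ nor $\varepsilon$.

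**What must be stored.** Theorem 3.2 covers fitted Q-evaluation with any regression rule, robust or not, applied to the tuples of each step. Discarding episode identifiers causes a loss that no such rule can repair.

## 4 A hard instance

The following family explains the exponents in Theorem 3.1. Let $\tau\ge12$. Fix an integer $K\ge1$, a mass $f\ge d_m$ with $\tau fK^2\le1$, and a bias $\gamma\in[0,1/2]$. Assume $H\ge4K^2$.

**A three-armed MDP.** The states are pairs $(e,j)$, with arm $e\in\{0,+,-\}$ and position $j\in\{1,\dots,K+1\}$. Position $K+1$ is the arm's *reservoir*. The reward is $1$ on arm $+$ and $0$ elsewhere. Initially, every state with $j\le K$ has mass $2f$, and every reservoir has mass $w=(1-6Kf)/3$.

Action *out* moves from $j$ to $\min\{j+1,K+1\}$. Action *in* moves from $j\ge2$ to $j-1$. At $j=1$, action *in* keeps the position and redraws the arm:
$$0\to\pm\ \text{ with probability }\tfrac12\pm\gamma,\qquad+\to0,\qquad-\to\pm\ \text{ with probability }\tfrac12\mp\gamma .$$
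After step $2K^2$, we replace $\gamma$ by $0$. Call this MDP $M_\gamma$.

**The policies.** The logging policy is uniform at $j\le K$ and plays *in* with probability $f/w$ at a reservoir. The target policy plays *out* on arms $\pm$. On arm $0$ it plays *in*, except at the reservoir, where it does so with probability $\tau f/4$.

**Lemma 4.1.** *These instances satisfy Assumptions 2.1–2.3. Their values $v_\gamma$ and logging laws $\mathbb P_\gamma$ satisfy*
$$v_\gamma-v_0\ge\frac{\gamma H\tau fK^2}{96},\qquad\mathrm{TV}(\mathbb P_\gamma,\mathbb P_0)\le12fK\min\{1,\gamma\sqrt K\},\qquad\mathrm{KL}(\mathbb P_\gamma\|\mathbb P_0)\le24\gamma^2fK^2 .$$

A logged episode that reaches the center returns there about $K$ times, so few episodes hold all the evidence about $\gamma$. A target episode passes through the center at most once. The longest admissible arms have $K\asymp(\tau d_m)^{-1/2}$, which gives $\kappa\asymp\tau\sqrt K$.

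## 5 Discussion

**From evaluation to learning.** For $\tau=1/d_m$, the model fitted in Step 1 of Appendix C.1 does not depend on $\pi$. By (1), for large $n$ it evaluates all policies at once within $O(H\varepsilon/d_m)$. Planning in it therefore gives a policy with suboptimality of the same order.

**Open problems.** We do not know whether the rate in Theorem 3.1 can be attained for every $\tau$ in polynomial time, or with a sample size logarithmic in $H$. Theorem 3.7 does not cover an adversary who inspects the whole sample. For $H<4/(\tau d_m)$ our upper bound remains valid, but we do not claim that it is tight.

## 6 Conclusion

We have found the minimax error of long-horizon tabular OPE from corrupted episodes. Measured against the range of the return, it does not depend on the horizon. Attaining it requires the links between transitions, which Split-TMIS uses and the sufficient statistic of the clean model omits.

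# Appendix

## A Technical lemmas

### A.1 Proof of Lemma 3.5

We use a rearrangement curve of the kind introduced by Lovász and Simonovits (1990). The resulting bound on variation is related to the weight lemma of Braverman et al. (2014).

Let $p=\mathbb P^\mu_M(\text{hit }B)$. We may assume $d_m\le p<1/4$, since otherwise $B$ is empty or the bound exceeds one. Consider the chain
$$(X_0,\dots,X_{2H})=(c_0,s_1,c_1,\dots,s_H,c_H).$$
Every node has $\mu$-probability at least $d_m$. Every edge has $\pi$-probability at most $\tau$ times its $\mu$-probability, because edge probabilities have the form $d(c)$ or $d(c)P_c(s')$.

Let $h_k$ be the $\mu$-probability, given $X_k$, of hitting $B$ at index $k$ or later. Under $\mu$ this is a nonnegative supermartingale with $h_0=p$. Call step $k$ a *jump* if $h_k<1/4$ and $h_{k+1}\ge1/2$. By the maximal inequality, a first jump has probability at most $2p$, and each further jump has conditional probability at most $1/2$. The expected number of jumps under $\mu$ is therefore at most $4p$.

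A path that hits $B$ reaches $h=1$. It either jumps, or gains at least $1/2$ in steps that start from $h\ge1/4$. The comparison of edge probabilities gives
$$\mathbb P^\pi_M(\text{hit }B)\le\tau(4p+2V),\qquad V=\sum_k\mathbb E^\mu_M\big[\mathbf 1\{h_k\ge\tfrac14\}(h_{k+1}-h_k)_+\big].\tag{2}$$

Lay out the nodes of layer $k$ on $[0,1]$ in decreasing order of $h_k$, giving each an interval whose length is its $\mu$-probability. Put $I_k(x)=\int_0^xh_k$, so that $0\le I_k\le p$.

Inside each interval, lay out the conditional law of $h_{k+1}$ in decreasing order. Call the resulting function $\widetilde h$. It has the same distribution as $h_{k+1}$, so $\int_0^x\widetilde h\le I_{k+1}(x)$. Let $\bar h$ be its average over each interval. Then $\bar h\le h_k$, and the numbers $\delta_k=\int_0^1(h_k-\bar h)$ sum to at most $p$. Hence
$$I_{k+1}(x)-I_k(x)\ge\int_0^x(\widetilde h-\bar h)-\delta_k .$$

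Consider the interval of a node with probability $w\ge d_m$. On it, the integral on the right is concave and vanishes at both ends. Its maximum is at least $w\,\mathbb E[(h_{k+1}-h_k)_+\mid\text{node}]$, and the area under it is at least $w/2$ times its maximum.

By Markov's inequality, all nodes with $h_k\ge1/4$ lie in $[0,4p]$. Integrating over $[0,4p]$ and summing over $k$ gives $4p^2\ge d_mV/2-4p^2$. Thus $V\le16p^2/d_m$. Substitute this in (2) and use $p\ge d_m$. ∎

### A.2 Distances between futures

In the setting of Theorem 3.6, write $\mathbb P=\mathbb P^\mu_M$ and $\mathbb P'=\mathbb P^{\mu'}_{M'}$. Let $\mathbb P_c$ and $\mathbb P'_c$ be the corresponding laws of the rest of an episode started at $c$, and put $u(c)=\mathrm{TV}(\mathbb P_c,\mathbb P'_c)$.

Let $\mathcal F_t$ be the history up to and including $c_t$, and let $g^*=\max_t\mathbb E[|g|\mid\mathcal F_t]$. Doob's inequality gives $\mathbb E(g^*)^2\le4a^2$.

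**Lemma A.1.** *For $z>0$, we have $\mathbb P(\text{hit }\{u>z\})\le2\varepsilon/z+\mathbb P(g^*>z/2)$.*

*Proof.* Let $T$ be the hitting time. Let $E$ be the event that $T$ is finite and $\mathbb E[|g|\mid\mathcal F_T]\le z/2$. Let $\widetilde{\mathbb P}$ follow $\mathbb P$ up to $T$ and $\mathbb P'$ afterwards.

Then $|\mathbb P-\widetilde{\mathbb P}|(E)=2\mathbb E[u(c_T);E]$. Also $|\widetilde{\mathbb P}-\mathbb P'|(E)\le|\mathbb P-\mathbb P'|(E)$, because $\widetilde{\mathbb P}$ and $\mathbb P'$ have the same continuation. The triangle inequality gives
$$z\,\mathbb P(E)\le|\mathbb P-\mathbb P'|(E)\le\varepsilon+\tfrac z2\,\mathbb P(E).$$
So $\mathbb P(E)\le2\varepsilon/z$. On $\{T<\infty\}\setminus E$ we have $g^*>z/2$. ∎

For probability densities $p,p'$, define
$$D_z(p,p')=\int\min\Big\{|p'-p|,\ \frac{(p'-p)^2}{zp}\Big\},$$
where the first term is used if $p=0$. Write $D_z(c)=D_z(P_c,P'_c)$. The next lemma is a localized form of the weak-type square function inequality of Burkholder (1966).

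**Lemma A.2.** *Let $0<z\le1/8$, and suppose $u\le z$ on a set $B$ of cells. Then*
$$\sum_{c\in B}d^\mu(c)D_z(c)\lesssim\min\{z\,\mathbb P(\text{hit }B),\ D_z(\mathbb P,\mathbb P')\}.$$

*Proof.* Start at any cell $c$. Let $\Lambda_j$ be the product of the likelihood ratios of the first $j$ draws, counting both outcomes and actions. Under $\mathbb P_c$ it is a nonnegative supermartingale.

Let $\psi(x)=x^2/(16z)$ for $|x|\le8z$, and $\psi(x)=|x|-4z$ otherwise. The function $\Phi(x)=\psi(x-1)-(x-1)$ is convex and nonincreasing, so $\Phi(\Lambda_j)$ is a submartingale starting at zero. For the final ratio $\Lambda$, the number $1-\mathbb E\Lambda$ is the singular mass of $\mathbb P'_c$. Therefore
$$\mathbb E\Phi(\Lambda)=\mathbb E\psi(\Lambda-1)+1-\mathbb E\Lambda\le D_z(\mathbb P_c,\mathbb P_c')\le2u(c).\tag{3}$$

Suppose the current ratio $x$ has $|x-1|\le4z$, and the next draw is the outcome of a cell $c'$, with likelihood ratio $\varrho$. The conditional mean increment of $\Phi$ is
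$$\mathbb E\big[\Phi(x\varrho)-\Phi(x)-\Phi'(x)\,x(\varrho-1)\big]-x\Phi'(x)(1-\mathbb E\varrho).$$
Here $x\ge1/2$, $\Phi'(x)\le-1/2$, and $\Phi''=1/(8z)$ on $(x-4z,x+4z)$. So the bracket is at least $\min\{(\varrho-1)^2/(64z),|\varrho-1|/8\}$, and the mean increment is at least $D_z(c')/64$.

Let $T$ be the first $j$ with $|\Lambda_j-1|>4z$. By (3), the sum of $D_z$ over cells whose outcomes are drawn by time $T$ has expectation at most $64D_z(\mathbb P_c,\mathbb P'_c)$.

Let $m^*$ be the largest expected sum of $D_z$ over visits to $B$, among starting cells in $B$. From such a cell,
$$\mathbb P_c(T<\infty)\le\frac{\mathbb E|\Lambda_T-1|}{4z}\le\frac{2u(c)}{4z}\le\frac12 .$$
Restarting at the next visit to $B$ gives $m^*\le128z+m^*/2$, so $m^*\le256z$. The Markov property at the first visit to $B$ now gives the first bound.

From the root, $\psi(4z)=z$ and (3) give $z\,\mathbb P(T<\infty)\le\mathbb E\Phi(\Lambda_T)\le D_z(\mathbb P,\mathbb P')$. The whole sum is therefore at most
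$$64D_z(\mathbb P,\mathbb P')+m^*\,\mathbb P(T<\infty)\le320D_z(\mathbb P,\mathbb P').\qquad∎$$

## B Proof of Theorem 3.6

**Levels.** Put $z_0=\tau\varepsilon+\sqrt\tau\,a$. Since $\kappa\ge\tau$, we may assume $0<z_0\le1/8$. Let $z_\ell=2^\ell z_0$, and choose $k$ with $z_k\in(1/16,1/8]$. Partition the cells into
$$B_0=\{u\le z_0\},\qquad B_\ell=\{z_{\ell-1}<u\le z_\ell\}\quad(1\le\ell\le k),\qquad B_*=\{u>z_k\}.$$
Lemma A.1 gives $\mathbb P(\text{hit }B_*)\lesssim\varepsilon+a^2$. By Lemma 3.5,
$$\mathbb P^\pi_M(\text{hit }B_*)\lesssim\tau(\varepsilon+a^2)^2/d_m.\tag{4}$$

**Drift and variance.** Fix a function $G$ of the episode with values in $[0,1]$. Let $U_t=\mathbb E^\pi_{M'}[G\mid\mathcal F_t]$ and $U_{H+1}=G$. Let $W_t(y)$ be the same expectation given also $y_t=y$. The kernels define these quantities for every history. Put
$$\beta_t=(P_{c_t}-P'_{c_t})W_t,\qquad\sigma_t^2=\mathrm{Var}_{P_{c_t}}(W_t).$$
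Under $\mathbb P^\pi_M$,
$$\mathbb E[U_{t+1}\mid\mathcal F_t]=U_t+\beta_t,\qquad\mathbb E[U_{t+1}^2\mid\mathcal F_t]\ge U_t^2+\sigma_t^2-2|\beta_t|.\tag{5}$$

Let $T$ be the time of the first visit to $B_*$, or $H+1$ if there is none. Define
$$Y_\ell=\mathbb E^\pi_M\sum_{t<T}|\beta_t|\mathbf 1\{c_t\in B_\ell\},\qquad V_\ell=\mathbb E^\pi_M\sum_{t<T}\sigma_t^2\mathbf 1\{c_t\in B_\ell\},\qquad Y=\sum_\ell Y_\ell .$$
The first part of (5) gives
$$|\mathbb E^\pi_MG-\mathbb E^\pi_{M'}G|\le Y+\mathbb P^\pi_M(\text{hit }B_*).\tag{6}$$
Sum the second part up to $T$, starting either at time $0$ or at the first visit to $B_\ell$. This gives
$$\sum_\ell V_\ell\le1+2Y,\qquad V_\ell\le\mathbb P^\pi_M(\text{hit }B_\ell)+2Y.\tag{7}$$

Write $\beta_t=\int(W_t-P_{c_t}W_t)(p-p')$, where $p,p'$ are the two outcome densities. Split the integral according to whether $|p-p'|>zp$, and use Cauchy–Schwarz where this fails. We get
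$$|\beta_t|\le D_z(c_t)+\sqrt{zD_z(c_t)\sigma_t^2}.$$
Put $\mathcal D_\ell=\sum_{c\in B_\ell}d^\mu(c)D_{z_\ell}(c)$. Assumption 2.3 and Cauchy–Schwarz give
$$Y_\ell\le\tau\mathcal D_\ell+\sqrt{\tau z_\ell\mathcal D_\ell V_\ell}.\tag{8}$$

**The bottom level.** Comparing the two parts of $\mathbb P'-\mathbb P$ pointwise shows that $D_z(\mathbb P,\mathbb P')\le2\varepsilon+4a^2/z$. Lemma A.2 then gives $\tau\mathcal D_0\lesssim z_0$. Hence $Y_0\lesssim z_0\sqrt{1+Y}$.

**The other levels.** For $\ell\ge1$, put $p_\ell=\mathbb P(\text{hit }B_\ell)$ and $q_\ell=\mathbb P(g^*>z_\ell/4)$. Lemmas A.1 and A.2 and Doob's inequality give
$$p_\ell\le4\varepsilon/z_\ell+q_\ell,\qquad\mathcal D_\ell\lesssim z_\ell p_\ell,\qquad\sum_\ell z_\ell^2q_\ell\lesssim a^2 .$$

First consider the levels with $q_\ell>\varepsilon/z_\ell$. They have $\mathcal D_\ell\lesssim z_\ell q_\ell$. By (7), (8) and Cauchy–Schwarz, their total contribution to $Y$ is at most a constant times
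$$\tau a^2/z_0+\sqrt\tau\,a\sqrt{1+Y}\lesssim z_0\sqrt{1+Y}.$$

Every other nonempty level has $d_m\le p_\ell\le x_\ell\le5/\tau$, where $x_\ell=5\varepsilon/z_\ell$. In particular $\mathcal D_\ell\lesssim\varepsilon$. Lemma 3.5 and (7) give $V_\ell\lesssim\min\{1,\tau x_\ell^2/d_m\}+Y$. Thus (8) becomes
$$Y_\ell\lesssim\tau\varepsilon+\varepsilon\min\Big\{\sqrt{\frac\tau{x_\ell}},\ \tau\sqrt{\frac{x_\ell}{d_m}}\Big\}+\sqrt{\tau\varepsilon z_\ell Y}.$$
On $[d_m,5/\tau]$ the minimum is at least $\tau/\sqrt5$, so the second term absorbs the first. The minimum equals $\kappa$ at $x=\sqrt{d_m/\tau}$, and it decays geometrically in $\ell$ on both sides of this point. These levels therefore contribute $O(\kappa\varepsilon+\sqrt{\tau\varepsilon Y})$.

Altogether $Y\lesssim z_0+\kappa\varepsilon+\sqrt{z_0Y}$. Since $Y$ is finite, $Y\lesssim\sqrt\tau\,a+\kappa\varepsilon$. Combine this with (4) and (6), and take the supremum over $G$. ∎

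## C Proof of the main theorem

### C.1 Upper bound

Replace each reward $r$ by an independent Bernoulli$(r)$ variable. This preserves values, visitation probabilities and the bound on the number of corrupted episodes. We may therefore assume that the episode space is finite. Let $\mathbb P$ be the true logging law. We truncate all outputs to $[0,H]$.

**Step 1: a minimum distance fit.** An instance $(M,\mu)$ has $O(H/d_m^2)$ parameters. Changing each by at most $\delta$ changes its logging law by $O(H\delta/d_m)$ in total variation. The instances satisfying the assumptions therefore contain a $1/n$-net $\mathcal N$ with
$$\log|\mathcal N|\le J:=CHd_m^{-2}\log(nH/d_m).$$

Consider the sets $\{\mathbb P_1>\mathbb P_2\}$ for $\mathbb P_1,\mathbb P_2\in\mathcal N$. Choose $\widehat{\mathbb P}\in\mathcal N$ to minimize the largest discrepancy from the observed frequencies of these sets. By Hoeffding's inequality, with probability $0.99$ all their clean frequencies are accurate to $\zeta=C\sqrt{J/n}$.

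On this event, the net point nearest to $\mathbb P$ has discrepancy at most $\varepsilon+\zeta+1/n$, and hence so does $\widehat{\mathbb P}$. The distance between these two net points is attained on one of the sets. Thus
$$\mathrm{TV}(\widehat{\mathbb P},\mathbb P)\le2\varepsilon+5\zeta .$$
If $\varepsilon\ge\zeta$, output the value in the fitted model. Theorem 3.6 with $g=0$ gives the claim. From now on assume $\varepsilon<\zeta$, so the distance is at most $7\zeta$.

**Step 2: a fit that does not depend on the sample.** We use the random partition of Calinescu et al. (2005). Put $r=1400\zeta J$. Order $\mathcal N$ uniformly at random, draw $R$ uniformly from $[r,2r]$, and select the first net point within $R$ of $\widehat{\mathbb P}$.

Let $\mathbb P^\circ$ be the first net point within $R+7\zeta$ of $\mathbb P$. It is independent of the sample. It equals the selected point whenever it lies within $R-7\zeta$ of $\mathbb P$. Let $N(x)$ count the net points within $x$ of $\mathbb P$. The last condition fails with probability
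$$\mathbb E\Big[1-\frac{N(R-7\zeta)}{N(R+7\zeta)}\Big]\le\mathbb E\log\frac{N(R+7\zeta)}{N(R-7\zeta)}\le\frac{14\zeta J}r=0.01 .$$
It thus suffices to analyze the estimator with $\mathbb P^\circ$ as the selected point.

Mix the outcome kernels of this instance with a small amount of the uniform law, the amount being fixed in advance for each net point. We obtain an instance with value $v^\bullet$ and a logging law $\mathbb P^\bullet$ of full support. If the amount is small enough, it satisfies the assumptions with $(2\tau,d_m/2)$, and $\mathrm{TV}(\mathbb P^\bullet,\mathbb P)\le4r$.

**Step 3: a bounded influence function.** Let $\Delta$ perturb all outcome and logging kernels of this instance, with each row of $\Delta$ summing to zero. Let $\dot{\mathbb P}[\Delta]$ and $\dot v[\Delta]$ be the derivatives of the logging law and of $v^\pi/H$ in direction $\Delta$. On signed measures define the norm
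$$\|\sigma\|_*=\inf\big\{\kappa\|\nu\|_1+\sqrt\tau\,\|g\|_{L^2(\mathbb P^\bullet)}:\ \sigma=\nu+g\,\mathbb P^\bullet\big\}.$$

Apply Theorem 3.6 to the perturbation $h\Delta$, divide by $h$, and let $h\downarrow0$. This gives $|\dot v[\Delta]|\lesssim\|\dot{\mathbb P}[\Delta]\|_*$. By the Hahn–Banach theorem, there is a function $\varphi$ of the episode with
$$\int\varphi\,d\dot{\mathbb P}[\Delta]=\dot v[\Delta]\ \text{ for all }\Delta,\qquad\|\varphi\|_\infty\lesssim\kappa,\qquad\mathbb E^\bullet\varphi^2\lesssim\tau .$$
Given the observed episodes $X^{(1)},\dots,X^{(n)}$, output
$$\widehat v=v^\bullet+H\Big(\frac1n\sum_i\varphi(X^{(i)})-\mathbb E^\bullet\varphi\Big).$$

**Step 4: the error.** Take $\Delta$ to be the true kernels minus the fitted ones. Each row is a difference of conditional laws given an event of $\mathbb P$-probability at least $d_m$. Its $\ell^1$ norm is therefore $O(r/d_m)$.

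Episode laws are multilinear in $2H+1$ layers of kernels. Taylor's theorem along the segment between the two instances gives
$$\|\mathbb P-\mathbb P^\bullet-\dot{\mathbb P}[\Delta]\|_1+\big|(v^\pi-v^\bullet)/H-\dot v[\Delta]\big|\lesssim(Hr/d_m)^2 .$$
Moreover $\mathbb E\varphi^2\lesssim\tau+\kappa^2r$, and corruption changes the sample mean of $\varphi$ by $O(\kappa\varepsilon)$. Chebyshev's inequality for the clean sample shows that, with probability $0.99$,
$$\frac{|\widehat v-v^\pi|}H\lesssim\kappa\varepsilon+\sqrt{\frac{\tau+\kappa^2r}n}+\kappa\Big(\frac{Hr}{d_m}\Big)^2 .$$
We have $r\lesssim J^{3/2}/\sqrt n$ and $\kappa\le1/d_m$. For $C_0$ large enough, $n\ge(H/d_m)^{C_0}$ implies $\kappa^2r\le1$ and $\kappa(Hr/d_m)^2\le n^{-1/2}$. This proves part (a). ∎

### C.2 Lower bound

*Proof of Lemma 4.1.* The constraints give $w\ge1/6$ and $f\le1/12$. The matrix that redraws the arm is doubly stochastic, so the initial law is stationary under $\mu$. Every nonroot cell has probability $f$, except the *out* cells of the reservoirs. Those have probability $w-f\ge1/12\ge\max\{d_m,1/\tau\}$.

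Under $\pi$, each state with $j\le K$ is fed by a single cell. By induction its mass is at most $\max\{2f,w\tau f/4\}\le\tau f$. The *in* cells of the reservoirs obey the same bound. This verifies the assumptions.

For $K<t\le2K^2$, the target policy is at $(0,1)$ with probability
$$w\,\frac{\tau f}4\Big(1-\frac{\tau f}4\Big)^{t-K-1}\ge\frac{\tau f}{48}.$$
There are at least $K^2$ such times. A passage through the center at time $t\le 2K^2$ gains $\gamma(H-t)\ge\gamma H/2$ over $M_0$. This gives the value gap.

Under $\mu$, the law of the sequence of positions and actions does not depend on $\gamma$. Let $N$ be the number of redraws in the first $2K^2$ steps. Then $\mathbb EN=6fK^2$.

For $N\ge1$, the episode must start at some $j\le K$, or leave a reservoir and reach a redraw before returning. Departures from reservoirs have probability $3f$ per step. By gambler's ruin, each succeeds with probability $1/(K+1)$. Hence
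$$\mathbb P(N\ge1)\le6fK+\frac{6fK^2}{K+1}\le12fK .$$

Given the positions and actions, the KL divergence is at most $4\gamma^2N$. Taking expectations gives the KL bound. The total variation is at most $\mathbb P(N\ge1)$. By Pinsker's inequality and Cauchy–Schwarz it is also at most
$$\mathbb E\sqrt{2\gamma^2N}\le\gamma\sqrt{2\,\mathbb P(N\ge1)\,\mathbb EN}\le12\gamma fK^{3/2}.\qquad∎$$

*Proof of Theorem 3.1(b).* Every admissible pair $(K,f)$ has $4K^2\le4/(\tau d_m)\le H$.

Suppose $\mathrm{TV}(\mathbb P_\gamma,\mathbb P_0)\le\varepsilon/2$, and couple the two samples episode by episode. With probability at least $1/2$, they differ in at most $\varepsilon n$ episodes. On that event the adversary can turn the $M_0$ sample into the $M_\gamma$ sample. An estimator that succeeds with probability $0.9$ in both cases must then have error at least $(v_\gamma-v_0)/2$. The same holds without corruption if the two $n$-sample laws are within $1/2$ in total variation. We make three choices.

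1. Take $K=\lfloor(\tau d_m)^{-1/2}\rfloor$, $f=1/(\tau K^2)$ and $\gamma=\min\{1/2,\tau\varepsilon\sqrt K/24\}$. The distance is at most $\varepsilon/2$, and the gap is $\gtrsim H\min\{1,\kappa\varepsilon\}$.

2. If $\varepsilon\ge24d_m$, take $f=d_m$, $\gamma=1/2$ and $K=\lfloor\min\{\varepsilon/(24d_m),(\tau d_m)^{-1/2}\}\rfloor$. The distance is at most $\varepsilon/2$, and the gap is $\gtrsim H\min\{1,\tau\varepsilon^2/d_m\}$. If $\varepsilon<24d_m$, then $\tau\varepsilon^2/d_m\le24\kappa\varepsilon$ and the first choice suffices.

3. Take $K=1$, $f=1/\tau$ and $\gamma=\min\{1/2,\sqrt{\tau/n}/10\}$. The $n$-sample KL divergence is at most $0.24$, so the $n$-sample distance is below $1/2$. The gap is $\gtrsim H\min\{1,\sqrt{\tau/n}\}$.

The largest of the three gaps is $\gtrsim H\omega$. In each pair the two instances share the same logging policy. ∎

## D Proof of Theorem 3.2

**Lower bound.** Use states $0,1$ and actions *keep*, *mix*. The reward equals the state, and $\pi$ always plays *keep*. Let $\phi_0$ be the law on triples $(s,a,s')$ with mass $2/\tau$ on each $(s,\textit{keep},s)$, and the remaining mass spread equally over the four *mix* triples. Put
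$$\phi_1=\Big(1-\frac\varepsilon2\Big)\phi_0+\frac\varepsilon4\,\delta_{(0,\textit{keep},1)}+\frac\varepsilon4\,\delta_{(1,\textit{mix},0)}.$$
Both laws have uniform marginals for $s$ and $s'$. Each defines a stationary instance in which all cells have probability at least $1/\tau$, so the assumptions hold.

In the second instance, *keep* moves $0$ to $1$ with a probability $\theta\gtrsim\min\{1,\tau\varepsilon\}$. The two values differ by
$$\frac12\sum_{t=1}^H\big(1-(1-\theta)^{t-1}\big)\gtrsim H\min\{1,\tau H\varepsilon\}.$$

Given data from the first instance, the adversary draws an independent sample of size $n$ from the second. It retains the first $n-\lfloor\varepsilon n\rfloor$ real episodes. We have $(1-\varepsilon)\phi_0<\phi_1$ on the support of $\phi_0$. So with probability tending to one, every retained transition count is at most the corresponding count in the second sample.

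The differences form a nonnegative integer flow of value $\lfloor\varepsilon n\rfloor$ through the layered state graph. This flow decomposes into that many episodes. Inserting them reproduces the tables of the second sample exactly, and the two-point argument of Appendix C.2 applies.

**Upper bound.** Use bars for the clean empirical model and hats for the corrupted one. Let $\bar n_c$ be the clean count of $c$, and let $\widehat V$ be the corrupted value function. The Bellman equations give
$$\widehat v-\bar v=\sum_c\bar d^\pi(c)\,(\widehat P_c-\bar P_c)(r+\widehat V),\qquad0\le r+\widehat V\le H .$$
As $n\to\infty$, we have $\bar v\to v^\pi$ in probability. Also, with probability tending to one, $\bar d^\pi(c)\le2\tau\bar n_c/n$ for all $c$.

In each layer the two tables differ by at most $2\varepsilon n$ in $\ell^1$. The sum of $\bar n_c\|\widehat P_c-\bar P_c\|_1$ over that layer is therefore at most $4\varepsilon n$. Hence $|\widehat v-\bar v|\le8\tau\varepsilon H(H+1)$. The error also never exceeds $H$. ∎

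## E Proof of Theorem 3.7

By the multiplicative Chernoff bound, with probability $0.99$ we have $\widehat d(c)\in[d^\mu(c)/2,2d^\mu(c)]$ for all $c$. Fix a first quarter with this property. Then
$$\frac\eta{2d^\mu(c)}\le\alpha_c\le\frac{2\eta}{d^\mu(c)}\le\frac1L .$$

**Accuracy of Split-TMIS.** Fix $\Theta$. In a clean fold, use the true kernel at unvisited cells, as in the fictitious estimators of Xie et al. (2019) and Yin and Wang (2020). The resulting estimate of $F(\Theta)$ is unbiased. Indeed, it is affine in each layer's kernel, and these kernels are conditionally unbiased, so we can take expectations from the last layer backwards.

A fold can be coupled to a clean one except with probability $m_0\varepsilon$. A clean fold misses some cell with probability at most $HSAe^{-2L}\le1/n$. So the bias of $\widehat F(\Theta)$ is at most $m_0\varepsilon+1/n\le\rho/2$. There are $\gtrsim nd_m/L$ folds, and Hoeffding's inequality gives
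$$\Pr\big(|\widehat F(\Theta)-F(\Theta)|>\rho\big)\le2\exp(-c\,nd_m/L^5)\tag{9}$$
for a universal $c>0$.

We first analyze a *fictitious algorithm*, in which $\widehat F$ is clipped to $[F-\rho,F+\rho]$. For this analysis we condition on the second quarter.

**One episode.** Condition on the past of a run, and let $Z$ be the change in $F$ caused by the next episode. One absorption changes $F$ by at most $\alpha_c\lambda(c)\le b$. Hence $|Z|\le\bar b:=2b+4\rho$ for every possible episode, and a cut implies $|Z|>b$.

Suppose first that the episode has law $\mathbb P^\mu_M$. Let $d$ and $d'$ be the visitation probabilities of $\pi$ in the model $\Theta+\lambda P$ before and after the episode. Let $q(c,y)$ be the reward plus the subsequent value in the earlier model, divided by $H$. Layers are updated in increasing order, so
$$Z=\sum_{t\text{ absorbed}}\alpha_{c_t}\lambda(c_t)\,d'(c_t)\,\big(q(c_t,y_t)-P_{c_t}q\big),$$
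where $\lambda$ is taken before the episode. Both $d'(c_t)$ and the decision to absorb step $t$ are determined before $y_t$ is drawn. The sum is therefore a martingale, and $\mathbb EZ=0$. With the same cuts, the identity also holds when the normalized return is replaced by the indicator of visiting a given cell.

Let $\Gamma$ be the least constant with $\mathbb E(d'(c)-d(c))^2\le\Gamma d(c)$ for all $c$. It is finite, since $d(c)=0$ implies $d'(c)=0$ almost surely. Let $G$ be either the normalized return or a visit indicator. Write $Z_G$ for the corresponding change, and $\sigma_c^2=\mathrm{Var}_{P_c}(q)$. Then
$$\begin{aligned}\mathbb EZ_G^2&\le\sum_c\alpha_c^2\lambda(c)^2\sigma_c^2\big(2d(c)^2d^\mu(c)+2\Gamma d(c)\big)\\&\le\Big(\frac{8\eta^2\bar\lambda}{d_m}+\frac\Gamma2\Big)\sum_cd(c)\lambda(c)\sigma_c^2\ \le\ \Big(\frac{8\eta^2\bar\lambda}{d_m}+\frac\Gamma2\Big)\mathrm{Var}(G).\end{aligned}$$
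The second inequality uses $\eta\le d_m/4$. The third is the law of total variance under $\pi$ in the earlier model, as in Lemma 3.4 of Yin and Wang (2020). It applies because $\lambda(c)\sigma_c^2$ is at most the variance of $q$ under $\Theta_c+\lambda(c)P_c$.

The indicator of visiting $c$ has variance at most $d(c)$, so $\Gamma\le16\eta^2\bar\lambda/d_m$. The normalized return has variance at most $1/4$, so $\mathbb EZ^2\le d_mb^2/16$. In particular, a cut has probability at most $d_m/16$.

Changing the law of the episode to $\mathbb Q$ gives
$$|\mathbb EZ|\le2\varepsilon\bar b,\qquad\mathbb EZ^2\le d_m\bar b^2,\qquad\Pr(\text{cut})\le\frac{d_m}8,\qquad\Pr(\text{a step at }c\text{ is absorbed})\ge\frac{d^\mu(c)}2.\tag{10}$$

**One run.** Since $\alpha_cL\le1$, we have $(1-\alpha_c)^L\le1-\alpha_cL/2$. By (10), each episode multiplies the conditional mean of $\lambda(c)^L$ by at most $1-\eta L/8$. There are at most $e^L$ cells. So after $j$ episodes,
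$$\mathbb E\bar\lambda\le\Big(\sum_c\mathbb E\lambda(c)^L\Big)^{1/L}\le e^{1-\eta j/8}.$$
At position $j$ of any run, the $L^2$ norm of $\bar b$ is therefore at most $B_j=C(\eta e^{-\eta j/16}/d_m+\rho)$. These bounds satisfy
$$\sum_{j\le m}B_j\lesssim\frac1{d_m}.\tag{11}$$
The normalized output of a run differs from its final $F$ by at most $(H+1)\bar\lambda$, which has mean $O(1/n)$.

**Averaging the runs.** Each run starts at $F=v^\pi/H$, and there are $N\ge n/4$ runs. Split each increment $Z$ into its conditional mean, given all earlier episodes, and a centered part. By (10) and (11), the conditional means contribute $O(\varepsilon/d_m)$ in $L^2$ to the average.

Group the centered parts by episode. An episode occupies position $j$ in at most one run. Its total contribution to the average thus has $L^2$ norm at most
$$\frac1N\sum_j\sqrt{d_m}\,B_j\lesssim\frac1{n\sqrt{d_m}}.$$
These contributions are martingale differences, so their sum has $L^2$ norm $O(1/\sqrt{nd_m})$. By Markov's inequality, the fictitious algorithm satisfies the claimed bound with probability $0.98$.

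**Returning to the real algorithm.** By (10), the number of cuts in a fictitious run is dominated by a Binomial$(m,d_m/8)$ variable. A Chernoff bound shows that, with probability $0.99$, no run has more than $16L^2$ cuts.

Given the first quarter and the last half of the data, a queried partial model is determined by its run, the current step, and the locations of the earlier cuts. With at most $16L^2$ cuts, there are at most
$$n\,\big(m(H+1)+1\big)^{16L^2+1}=e^{O(L^3)}$$
possibilities. This collection is independent of the second quarter. By (9) and $n\ge CL^8/d_m$, with probability $0.99$ all its members are evaluated within $\rho$. On these events the clipping is never active, and the two algorithms agree. The total failure probability is at most $0.05$.

**Optimality.** Use the first and third pairs of Appendix C.2 with $\tau=1/d_m$. In the first pair, the law $\mathbb Q=\mathbb P_\gamma$ is admissible for both instances. The third pair needs no contamination. ∎
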